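# Sliding techniques for level bundle methods: a separate complexity for each function in weakly smooth convex constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We propose a sliding constrained level-bundle (SCLB) method for minimizing a convex function $f_0+f$ over a compact convex set subject to convex constraints $g_i\le0$. Here $f$ is of max-type, and $f_0$ and the $g_i$ have their own unknown Hölder exponents $\rho_0,\rho_i\in[0,1]$. SCLB evaluates each function on its own schedule. For fixed problem data, and without any constraint qualification, it finds an $\epsilon$-optimal and $\epsilon$-feasible point with $O(\epsilon^{-2/(1+3\rho_0)})$ calls to $f_0$, $O(\epsilon^{-1})$ calls to a smoothing of $f$, and $O(\epsilon^{-2/(1+3\rho_i)}\sqrt{\log\log\log(1/\epsilon)})$ calls to $g_i$. If a Lagrange multiplier exists, the last factor disappears, and a constraint that is inactive at some solution is called only $O(\log^4(1/\epsilon))$ times. Only oracle calls are counted: the method solves convex subproblems exactly and uses bounds on the sizes of the domains. The nonasymptotic bounds contain an additive term that is nearly linear in the number of constraints. We show that a linear term is unavoidable for deterministic methods that are not told the individual smoothness constants.

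**Keywords** Convex optimization · Level bundle method · Gradient sliding · Functional constraints · Oracle complexity

## 1 Introduction

### 1.1 Problem description

This paper concerns the convex program

$$F^*:=\min_{x\in X}\{F(x):=f_0(x)+f(x)\}\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,p, \tag{1}$$

in the setting of Chen, Ye and Zhang [2]. The set $X$ is a compact convex subset of a Euclidean space, and its diameter is at most a known number $D>0$. We assume that $p\ge1$ and that (1) has a solution.

Each convex function $\psi\in\{f_0,g_1,\dots,g_p\}$ has its own oracle. At $x\in X$ it returns $\psi(x)$ and a subgradient $\psi'(x)$, and hence the cutting plane $\ell_\psi(x,u):=\psi(x)+\langle\psi'(x),u-x\rangle$. We assume

$$\psi(u)-\ell_\psi(x,u)\le\frac{L}{1+\rho}\|u-x\|^{1+\rho},\qquad\forall x,u\in X, \tag{2}$$

with $(L,\rho)=(L_0,\rho_0)$ for $f_0$ and $(L,\rho)=(L_i,\rho_i)$ for $g_i$. The constants $L_i\ge0$ and $\rho_i\in[0,1]$ are unknown.

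The remaining term and its smoothing are

$$f(x):=\max_{\xi\in Y}\{\langle Ax,\xi\rangle-\chi(\xi)\},\qquad f_\eta(x):=\max_{\xi\in Y}\{\langle Ax,\xi\rangle-\chi(\xi)-\eta V(\xi)\}. \tag{3}$$

Here $Y$ is compact and convex, $\chi$ is closed and convex, and $A$ is linear. The function $V$ is the Bregman distance from the minimizer of a $\sigma_v$-strongly convex prox-function $v$, and $D_{v,Y}>0$ is a known upper bound for $V$ on $Y$. By [14], $f_\eta$ is convex and

$$f_\eta\le f\le f_\eta+\eta D_{v,Y},\qquad f_\eta\text{ satisfies (2) with }\rho=1,\ L=\|A\|^2/(\eta\sigma_v). \tag{4}$$

A call to $f$ evaluates $f$ or $f_\eta$ with a (sub)gradient. It costs one product with each of $A$ and $A^\top$, and one maximization over $Y$. If $f_0$ or $f$ is absent, it is simply omitted below.

An *$\epsilon$-solution* is a point $x\in X$ with

$$F(x)-F^*\le\epsilon,\qquad g_i(x)\le\epsilon,\ \ i=1,\dots,p. \tag{5}$$

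A *multiplier* is a vector $\lambda^*\ge0$ with $F^*\le F(x)+\sum_i\lambda_i^*g_i(x)$ on $X$. Its existence is assumed only where we say so. Our benchmarks are the numbers of calls that each function would need if it were the only unknown one (see Sect. 4):

$$N_i(\epsilon):=\Big(\frac{L_iD^{1+\rho_i}}{\epsilon}\Big)^{\frac{2}{1+3\rho_i}}\ \ (0\le i\le p),\qquad N_A(\epsilon):=\frac{\|A\|D}{\epsilon}\sqrt{\frac{D_{v,Y}}{\sigma_v}}. \tag{6}$$

### 1.2 Related work

Level-bundle methods go back to Lemaréchal, Nemirovskii and Nesterov [12]. Constrained versions with restricted memory appear in [8, 18]. Without functional constraints, Lan [9] accelerated these methods to the optimal rates for Hölder smooth and max-type objectives.

Chen, Ye and Zhang [2] carried the acceleration over to (1). Their main result [2, Theorem 6] states that their ACLB method uses $O(1/\epsilon)$ gap reductions and

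$$O\big(\epsilon^{-3(1+\rho)/(1+3\rho)}+\|A\|\epsilon^{-2}\big),\qquad\rho:=\min_i\rho_i, \tag{7}$$

iterations. Each iteration evaluates all the functions.

Later work lowered the number of such joint evaluations. Deng, Lan and Lin [3] obtained the order $\epsilon^{-2/(1+3\rho)}$ without knowledge of the smoothness. Their bound carries a factor that is the smaller of $\log(1/\epsilon)$ and a nearly linear function of $\|\lambda^*\|_1$. Zhang and Lan [20] treated smooth problems, and Zoll and Grimmer [21] heterogeneous Hölder problems, with aggregate smoothness constants weighted by the multipliers. Lin and Zhang [13] treated piecewise smooth problems under quadratic growth. In these bounds a single rough function raises the count for all the others.

For sums of functions, gradient sliding separates the counts [10, 11]. Wu, Ouyang, Zhang and Luo [19] made it parameter-free for two summands, one of them smooth. Nguyen and Gasnikov [15] allow any number of Hölder summands, with a constant that depends on that number. Objective and constraint calls are counted separately in [1], in a stochastic zeroth-order model with bounded multipliers. Asynchronous bundle methods such as [4] also combine cutting planes of different ages.

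### 1.3 Contribution

Theorem 7 replaces the joint bound (7) by one bound for each oracle. All of the following hold in the same run, up to an additive term equal to $p$ times a polylogarithmic factor.

- The terms $f_0$ and $f$ are called $O(N_0(\epsilon))$ and $O(N_A(\epsilon))$ times, with absolute constants, however rough or degenerate the constraints are.
- The constraint $g_i$ is called $O(N_i(\epsilon))$ times, up to the square root of a triple logarithm of the smaller of $\|\lambda^*\|_1$ and the initial objective gap divided by $\epsilon$. No multiplier has to exist.
- If a multiplier exists and $g_i$ is inactive at some solution, then $g_i$ is called only polylogarithmically often in $1/\epsilon$. The method is not told which constraints are inactive. No growth condition or uniqueness of the solution is needed.

We know of no published method with these guarantees. Table 1 compares the orders.

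**Table 1** Oracle calls for fixed data as $\epsilon\to0$, with $\rho=\min_i\rho_i$. Bracketed factors can be dropped when a multiplier exists.

| Oracle | ACLB [2] | Level-set method [3] | SCLB |
|---|---|---|---|
| $f_0$ | (7) | $\epsilon^{-2/(1+3\rho)}[\log\frac1\epsilon]$ | $\epsilon^{-2/(1+3\rho_0)}$ |
| $f$ | (7) | not treated separately | $\epsilon^{-1}$ |
| $g_i$ | (7) | $\epsilon^{-2/(1+3\rho)}[\log\frac1\epsilon]$ | $\epsilon^{-2/(1+3\rho_i)}\big[\sqrt{\log\log\log\frac1\epsilon}\big]$ |
| inactive $g_i$, if a multiplier exists | (7) | $\epsilon^{-2/(1+3\rho)}$ | $\log^4\frac1\epsilon$ |

The savings are in oracle calls. An iteration of SCLB solves logarithmically many convex subproblems over $X$, whereas ACLB solves one quadratic program. The method is therefore aimed at problems with expensive oracles. We have not optimized the constants and report no experiments.

### 1.4 Paper organization

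Section 2 describes the method, and Sect. 3 proves the complexity bounds. Section 4 gives lower bounds, and Sect. 5 contains closing remarks.

## 2 Sliding constrained level-bundle method

As in [2, 8], progress is measured by the improvement function

$$h(x,\underline F):=\max\{F(x)-\underline F,\ g_1(x),\dots,g_p(x)\}.$$

A triple $(x,\underline F,\Delta)$ is *admissible* if $x\in X$, $\underline F\le F^*$ and $h(x,\underline F)\le\Delta$. In that case $x$ is a $\Delta$-solution. The gap reduction procedure $\mathcal G$ turns an admissible triple into one with gap $\frac{15}{16}\Delta$.

The procedure consists of one or more *searches*. A search has parameters $\Gamma>0$ and an integer $d\ge2$, and we write $S:=\log_2d$. It treats the levels $\underline F+\theta_j$ simultaneously, where $\theta_j:=2^j\Gamma$ and $0\le j<2^d$.

Level $j$ works with vectors $u=(z,s_0,s_1,\dots,s_p)$, in which the $s_i$ are slack variables. Its domain and prox-function are

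$$\begin{aligned}U_j&:=X\times(-\infty,\theta_j/2]\times(-\infty,G]^p,\\ P_j(u)&:=\frac{\|z-x\|^2}{D^2}+\ln\frac{\theta_j}{2s_0}+\mu\sum_{i=1}^p\ln\frac G{s_i},\qquad\mu:=\frac1{p\ln(4G/\Delta)}.\end{aligned} \tag{8}$$

We set $P_j=+\infty$ unless all slacks are positive. The constant $G\ge\Delta$ is fixed in Algorithm 1.

Each level holds a prox-point $u_j$ with first block $z_j$, a weight $w_j$, an iterate $y_j$ and a counter $H(j)$. A search runs in *rounds*, and each round maintains a shrinking set $I$ of levels. With $w(I):=\sum_{j\in I}w_j$, the *selector* is at every moment

$$z:=\frac1{w(I)}\sum_{j\in I}w_jz_j. \tag{9}$$

The *components* are $\psi\in\{f_0,f_\eta,g_1,\dots,g_p\}$. Each has a number $n_\psi$ that controls how often it is called. Procedures 1 and 2 share all these variables.

---

**Procedure 1** Gap reduction: $(x^+,\underline F^+)=\mathcal G(x,\underline F,\Delta)$

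1. (Initialization) Set $\eta=\Delta/(32D_{v,Y})$, $F_\eta=f_0+f_\eta$, $\Gamma=\Delta/8$ and $d=d_0$.
2. (Start a search) Declare every level *live*. Set $u_j=(x,\theta_j/2,G,\dots,G)$, $w_j=1$, $y_j=x$ and $H(j)=0$. Set $r=0$ and $n_\psi=1$ for every component.
3. (Rounds) Repeat the following $24d$ times.
   - (a) Let $W=\sum_jw_j$. The *pivot* $J$ is the least index with $\sum_{j\le J}w_j\ge W/2$. Let $I$ consist of the live levels $j\le J$. Let $Q$ be the set returned by the schedule of Proposition 1 for the pivots of the earlier completed rounds of this search, followed by $J$.
   - (b) For each $q\in Q$ in turn, set $y_q^+=\mathrm{SLIDE}(7+H(q)/d,\ y_q,\ q)$ if $H(q)<d$, and $y_q^+=y_q$ otherwise. The round is *aborted* as soon as $w(I)<W/4$, possibly at its start.
   - (c) If the round was aborted, halve $w_j$ for all $j\le J$ outside $I$. Otherwise it is *completed*, and we halve $w_j$ for all $j\ge J$. In a completed round, simultaneously for every $j$ such that some $q\in Q$ has $q\le j$ and $H(q)=H(j)$, replace $(y_j,H(j))$ by $(y_q^+,H(j)+1)$.
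4. (Raise the levels) If $H(j)<d$ for all $j$, replace $(\Gamma,d)$ by $(2^{2^d}\Gamma,d^2)$ and go to Step 2.
5. (Output) Take the least $j$ with $H(j)\ge d$ and set $x^+=y_j$. Set $\underline F^+=\underline F+\theta_j/4$ if $\theta_j>\Delta/8$, and $\underline F^+=\underline F$ otherwise.

---

SLIDE regards its iterate $y$ as an average of total mass $\omega$, and adds selectors of total mass $1/d$ to it. The lifetime of one cutting plane of $\psi$ is an *epoch* of $\psi$. We use the decreasing function

$$\pi_r:=\frac1{(r+2)\log_2^2(r+2)},\qquad\text{for which}\quad\sum_{r=0}^\infty\pi_r<2.$$

---

**Procedure 2** $\mathrm{SLIDE}(\omega,y,q)$

Fix $\omega^+=\omega+1/d$. Throughout, $\tau_\psi=2^q/n_\psi$ for $\psi\in\{f_0,f_\eta\}$, and $\tau_\psi=S/n_\psi$ for $\psi=g_i$.

1. (Checkpoint) If $\omega=\omega^+$, return $y$. Otherwise save $(\omega,y)$, set $\omega^c=\min\{\omega^+,\omega+\pi_r\}$, and regard all epochs as closed.
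2. (Update the cutting planes) For each $\psi$ whose epoch is closed, open a new one. Record $(\omega_\psi,y_\psi,z_\psi)=(\omega,y,z)$ and $u_j^\psi=u_j$ for all live $j$. Set $\ell_\psi=\ell_\psi(x^l_\psi,\cdot)$, where $x_\psi^l=(\omega y+\tau_\psi z)/(\omega+\tau_\psi)$.
3. (Update the prox-points) For each live $j$, let $R_j$ be the set of $u=(z',s)\in U_j$ satisfying
$$\begin{gathered}\ell_{f_0}(z')+\ell_{f_\eta}(z')+s_0\le\underline F+\theta_j,\qquad\ell_{g_i}(z')+s_i\le\Delta/4\ \ \forall i,\\ \langle\nabla P_j(u_j^\psi),u-u_j^\psi\rangle\ge0\ \ \forall\psi.\end{gathered} \tag{10}$$
If $\inf_{R_j}P_j>2$, level $j$ ceases to be live. Otherwise set $u_j=\arg\min_{R_j}P_j$. Remove from $I$ each level that is not live, or for which $P_j(u_j)$ has grown by more than $2/d$ in this round. Unless the round is now aborted, recompute $z$ by (9).
4. (Move) Call $\psi$ *stale* if $\|z-z_\psi\|^2>D^2/n_\psi$. If no component is stale, set $a=\min\{\omega^c,\min_\psi(\omega_\psi+\tau_\psi)\}-\omega$, and replace $(\omega,y)$ by $\big(\omega+a,\ (\omega y+az)/(\omega+a)\big)$.
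5. (Test) Close the epoch of each $\psi$ that is stale or has $\omega=\omega_\psi+\tau_\psi$. If $\omega=\omega^c$, close all epochs. For each epoch just closed, put $a_\psi=\omega-\omega_\psi$ and test whether
$$\omega\psi(y)-\omega_\psi\psi(y_\psi)\le\begin{cases}\omega\ell_\psi(y)-\omega_\psi\ell_\psi(y_\psi)+a_\psi\theta_q/2,&\psi\in\{f_0,f_\eta\},\\ a_\psi\Delta/2,&\psi=g_i.\end{cases} \tag{11}$$
If a test fails, double $n_\psi$ for one failing $\psi$, increase $r$ by one, restore the saved $(\omega,y)$, and go to Step 1. Otherwise go to Step 1 if $\omega=\omega^c$, and to Step 2 if not.

---

The minimizer in Step 3 exists and is unique, because $P_j$ is strictly convex and has compact sublevel sets in $U_j$. We call the work between two consecutive visits to Step 1 a *leg*.

It remains to specify the schedule. After receiving integers $J_1,\dots,J_t$, it returns a set $Q_t\subseteq\{J_1,\dots,J_t\}$. The counters are nondecreasing in $j$, so Step 3(c) updates them by

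$$H_0\equiv0,\qquad H_t(j)=\max\Big\{H_{t-1}(j),\ \max_{q\in Q_t,\,q\le j}\big(H_{t-1}(q)+1\big)\Big\}.$$

We require, for all $t$ and $j$,

$$\min Q_t=J_t,\qquad|Q_t|\le2+128\log_2t,\qquad H_t(j)\ge\#\{t'\le t:J_{t'}\le j\}-\frac t{16}. \tag{12}$$

The construction below is a dyadic version of the quantile summary of Greenwald and Khanna [6].

**Proposition 1** *There is a deterministic online schedule satisfying* (12).

*Proof* Order the times $e=1,\dots,t$ by $J_e$, breaking ties by time, and append a time $0$ with $J_0=\infty$. We keep a sublist of these times, called *entries*, which always contains $0$. Each entry $e$ carries a set $C_e\ni e$. These sets partition $\{0,\dots,t\}$ and obey

$$|C_e|\le1+(t-e)/16. \tag{13}$$

At time $t$, insert $t$ with $C_t=\{t\}$. Let $Q_t$ consist of $J_t$ and the finite values $J_e$ of the entries after $t$ in the list.

Then, for $k=0,1,\dots$ in this order, as long as $2^k$ divides $t$ and $2^{k+1}\le t$, perform *compression* $(t,k)$ on the block $(t-2^{k+1},t-2^k]$. For an entry $e$ in this block, let $e'$ be the first entry after $e$ in the list with $e'\le t-2^k$. A merge at $e$ deletes the entries from $e$ up to but excluding $e'$, and adds their sets to $C_{e'}$. The compression performs merges that preserve (13) until none is possible.

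*Size.* Put $Z=(t-2^{k+1},t]$. We claim that during compression $(t,k)$, entries in $Z$ carry only times in $Z$, so that this compression moves only times in $Z$.

We use induction over the merges. Suppose that $c\in Z$ received a set in an earlier merge, belonging to compression $(t',k')$. Then $t-2^{k+1}<c\le t'-2^{k'}$, and hence $k'\le k$. Both $t-2^{k+1}$ and $t'-2^{k'}$ are multiples of $2^{k'}$, so $t'-2^{k'+1}\ge t-2^{k+1}$. By the induction hypothesis, the received set lies in $Z$. This proves the claim.

Now let an entry $e$ of the block survive compression $(t,k)$. The entries from $e$ through $e'$ then carry more than $1+(t-e')/16$ times. At the end of time $t-2^k$ we had $|C_{e'}|\le1+(t-2^k-e')/16$. Each compression $(t',k')$ since then has either $t-2^k<t'<t$ and $k'<k$, or $t'=t$ and $k'\le k$. It has therefore moved only times in $Z$.

Thus the entries from $e$ through $e'$ carry more than $2^k/16$ times of $Z$. Each entry lies in at most two such stretches, and $|Z|=2^{k+1}$. Hence at most 64 entries of the block survive.

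At the end of time $t$, the maximal compressed blocks cover $1,\dots,t-1$. If $(l2^k,(l+1)2^k]$ is maximal, then $(l+2)2^k\le t<(l+4)2^k$. So there are at most two maximal blocks of each length $2^k\le t/2$, and at most $1+128\log_2t$ nonzero entries remain. This proves the bound on $|Q_t|$.

*Counters.* Let $\mathrm{rk}(e)$ be the position of $e$ in the order on all times. Let $\mathrm{cum}(e)$ be the sum of $|C_c|$ over the entries up to and including $e$. We claim that $\mathrm{rk}(e)\le\mathrm{cum}(e)+e/16$ for every entry.

This holds for $e=0$, and neither insertions nor merges change $\mathrm{rk}-\mathrm{cum}$ for a surviving entry. Suppose it holds at time $t$. Let $e^-$ be the entry preceding $e$, with $\mathrm{cum}(e^-)=0$ if there is none. Then (13) gives

$$\mathrm{rk}(e)-1\le\mathrm{cum}(e^-)+t/16. \tag{14}$$

If $t+1$ is inserted just before $e$, its rank is at most the old $\mathrm{rk}(e)$, and $\mathrm{cum}(t+1)=\mathrm{cum}(e^-)+1$. So the claim holds for $t+1$ too.

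Next, $H_t(J_e)\ge\mathrm{cum}(e)$ for every entry $e\ne0$. Indeed, an insertion raises cum only at entries whose values are in $Q_t$, and the counters at these values also rise by one. For the new entry, we use in addition that $H_{t-1}$ is nondecreasing.

Finally, apply (14) to the first entry $e$ with $J_e>j$. All times $t'$ with $J_{t'}\le j$ precede $e$, and $\mathrm{cum}(e^-)\le H_t(j)$. This gives the last inequality in (12). □

Several ingredients of the procedures have known origins. The extrapolated query points and the half-spaces in (10) adapt the acceleration and bundle compression of [2, 8, 9]. Keeping one cutting plane while others are renewed is the principle of sliding [10]. The weighted median with halving comes from searching with unreliable answers [17]. The logarithmic terms in (8) keep slacks large, as in analytic center methods [5].

The memory is restricted, since (10) has only $2p+3$ inequalities. Moreover, all levels with $\theta_j/2\ge\sup_XF-\underline F$ have the same subproblem after $s_0$ is rescaled, because their first inequality is redundant. So Step 3 involves only $O(\log(2+(\sup_XF-\underline F)/\Delta))$ distinct subproblems.

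---

**Algorithm 1** Sliding constrained level-bundle (SCLB) method

1. Choose $\epsilon>0$ and $\bar x\in X$.
2. Compute $x_0\in\arg\min\{\ell_F(\bar x,u):u\in X,\ \ell_{g_i}(\bar x,u)\le0\ \forall i\}$. Set $\underline F_0=\ell_F(\bar x,x_0)$, $\Delta_0=h(x_0,\underline F_0)$ and $G=\Delta_0+\max_i\{|g_i(\bar x)|+D\|g_i'(\bar x)\|\}$. Choose an integer $d_0\ge2$, by default $d_0=2$, and set $k=0$.
3. If $\Delta_k\le\epsilon$, output $x_k$.
4. Set $(x_{k+1},\underline F_{k+1})=\mathcal G(x_k,\underline F_k,\Delta_k)$ and $\Delta_{k+1}=\frac{15}{16}\Delta_k$. Increase $k$ by one and go to Step 3.

---

## 3 Convergence analysis

In this section $O(\cdot)$ hides absolute constants, except in Corollary 8. Let $0<\epsilon<\Delta_0$. Fix any solution $x^*$ and put $b_i:=-g_i(x^*)$. The subgradient inequality at $\bar x$ gives $0\le b_i\le G-\Delta_0$. Define

$$\kappa:=1+\min\Big\{\|\lambda^*\|_1,\frac{F^*-\underline F_0}\epsilon\Big\},\qquad\beta:=\frac1{122\,\kappa\,p\ln(4G/\epsilon)},\qquad\gamma_i:=\frac{2\rho_i}{1+3\rho_i}, \tag{15}$$

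where $\|\lambda^*\|_1=\infty$ if there is no multiplier.

Until Theorem 7 we consider one call of $\mathcal G$ with an admissible input such that $\underline F\ge\underline F_0$ and $\epsilon<\Delta\le\Delta_0$. Then

$$F^*-\underline F\le\kappa\Delta. \tag{16}$$

Indeed, a multiplier gives $F^*\le F(x)+\|\lambda^*\|_1\Delta\le\underline F+(1+\|\lambda^*\|_1)\Delta$. The other case of the minimum follows from $\Delta>\epsilon$.

We first estimate the error of an epoch, including an epoch that ends early.

**Lemma 2** *Let $\psi$ satisfy* (2) *with constants $(L,\rho)$. Suppose that one of its epochs is closed in Step 5 with $a_\psi>0$, and put $\bar z=(\omega y-\omega_\psi y_\psi)/a_\psi$. Then $\bar z$ is a convex combination of the selectors used in the moves of this epoch, and*

$$\omega\psi(y)-\omega_\psi\psi(y_\psi)\le a_\psi\Big[\ell_\psi(\bar z)+L\tau_\psi^{\rho}\big(D^2/n_\psi\big)^{(1+\rho)/2}\Big]. \tag{17}$$

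*Proof* Each move adds $az$ to $\omega y$, which gives the first assertion. No move is made while $\psi$ is stale, so $\|\bar z-z_\psi\|^2\le D^2/n_\psi$.

For $a\ge0$, put
$$y(a)=\frac{\omega_\psi y_\psi+a\bar z}{\omega_\psi+a}\in X,\qquad\varphi(a)=(\omega_\psi+a)\psi(y(a)).$$
The function $\varphi$ is convex, since it is the perspective of $\psi$ restricted to a ray. With $\tau=\tau_\psi$ we have $y(\tau)-x^l_\psi=\tau(\bar z-z_\psi)/(\omega_\psi+\tau)$. By (2) and $\omega_\psi+\tau\ge1$,

$$\varphi(\tau)\le\omega_\psi\ell_\psi(y_\psi)+\tau\ell_\psi(\bar z)+L\tau^{1+\rho}(D^2/n_\psi)^{(1+\rho)/2}.$$

The first term is at most $\varphi(0)$. Since $a_\psi\le\tau$, convexity gives $\varphi(a_\psi)-\varphi(0)\le(a_\psi/\tau)(\varphi(\tau)-\varphi(0))$. This proves (17). □

Call level $j$ *valid* if $F^*\le\underline F+\theta_j/2$. The next lemma collects the properties of the bundle. We write $z_j^\psi$ for the first block of $u_j^\psi$.

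**Lemma 3** *The following statements hold during a search.*

(a) *The value $P_j(u_j)\in[0,2]$ never decreases. After Step 3 of Procedure 2, every live $j$ and every $\psi$ satisfy $\|z_j-z_j^\psi\|^2\le D^2[P_j(u_j)-P_j(u_j^\psi)]$.*

(b) *A valid level stays live.*

(c) *At every move, $\ell_{f_0}(z)+\ell_{f_\eta}(z)\le\underline F+\theta_q$, and $\ell_{g_i}(z)\le\Delta/4-\beta b_i$ for all $i$.*

*Proof* (a) By (8),
$$P_j(u_j)\ge P_j(u_j^\psi)+\langle\nabla P_j(u_j^\psi),u_j-u_j^\psi\rangle+\|z_j-z_j^\psi\|^2/D^2,$$
and the inner product is nonnegative by (10). Step 5 always closes an epoch, so Step 2 always opens one. The previous value of $u_j$ is therefore among the $u_j^\psi$, which gives monotonicity.

(b) Define $u^*=(x^*,s^*)\in U_j$ by
$$s_0^*=\min\{\theta_j/2,\ \underline F+\theta_j-F^*\},\qquad s_i^*=\Delta/4+b_i.$$
The number $s_0^*$ may be negative. Cutting planes are minorants and $F_\eta\le F$, so $u^*$ satisfies the first line of (10).

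We claim that $u^*$ lies in every $R_j$, and that every value of $u_j$ satisfies

$$\langle\nabla P_j(u_j),u^*-u_j\rangle\ge0. \tag{18}$$

The initial $u_j$ minimizes $P_j$ on $U_j$, so it satisfies (18). If all earlier values satisfy (18), then $u^*\in R_j$. The optimality condition on the convex set $R_j$ then gives (18) for the new value.

If $j$ is valid, then $s_0^*=\theta_j/2$, and $P_j(u^*)\le1+\mu p\ln(4G/\Delta)=2$. Hence $j$ stays live.

(c) Let $u_j=(z_j,s)$ belong to a live level. All terms of $P_j$ are nonnegative on $U_j$, so
$$s_0\ge\frac{\theta_j}{2\exp(2)}\ge\frac{\Delta}{16\exp(2)}.$$
Written out, (18) reads
$$\mu\sum_{i=1}^p\frac{s_i^*}{s_i}\le\frac{2\langle z_j-x,x^*-z_j\rangle}{D^2}+1+\mu p-\frac{s_0^*}{s_0}.$$
The first term on the right is at most $\|x^*-x\|^2/D^2\le1$. Also $\mu p\le1$, and $-s_0^*\le\kappa\Delta$ by (16). The right side is thus at most $3+16\exp(2)\kappa\le122\kappa$. It follows that $s_i\ge\mu b_i/(122\kappa)\ge\beta b_i$.

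Now average the first line of (10) over $j\in I$, using $s_0>0$ and $j\le J\le q$. □

The next bound limits how often the other functions can force $\psi$ to be evaluated again.

**Lemma 4** *If $n_\psi\le\bar n$ throughout a search, then at most $O(\bar n+d^2)$ epochs of $\psi$ are closed because $\psi$ is stale.*

*Proof* Fix a round, so that the weights are constant. Consider such an epoch, and let $I\supseteq I'$ be the index sets at its opening and closing. Both have weight at least $W/4$. With $u_j$ taken at the closing, put
$$\hat z=\frac{\sum_{j\in I'}w_jz_j^\psi}{w(I')},\qquad\alpha=\frac4W\sum_{j\in I'}w_j\big[P_j(u_j)-P_j(u_j^\psi)\big],\qquad\alpha'=\frac{4\,w(I\setminus I')}W.$$

Jensen's inequality and Lemma 3(a) give $\|z-\hat z\|\le D\sqrt\alpha$. The point $z_\psi$ is a convex combination of $\hat z$ and another point of $X$, the latter with coefficient $w(I\setminus I')/w(I)$. Hence $\|\hat z-z_\psi\|\le D\alpha'$. Staleness therefore implies
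$$\alpha>\frac1{4\bar n}\qquad\text{or}\qquad\alpha'>\frac1{2\sqrt{\bar n}}.$$

The epochs of $\psi$ do not overlap. While a level remains in $I$, its value $P_j(u_j)$ has grown by at most $2/d$ in the round. So within the round, $\sum\alpha\le8/d$ and $\sum\alpha'\le4$. The round thus contains at most $32\bar n/d+8\sqrt{\bar n}$ such epochs. Over $24d$ rounds this gives $768\bar n+192d\sqrt{\bar n}=O(\bar n+d^2)$. □

**Proposition 5** *For a search with parameters $\Gamma$ and $d$, put*

$$n_{f_0}^*=N_0(\Gamma/2),\qquad n_{f_\eta}^*=8N_A(\sqrt{\Delta\Gamma}),\qquad n_{g_i}^*=S^{\gamma_i}N_i(\Delta/4+\beta b_i), \tag{19}$$

*and $\bar r=\sum_\psi\log_2(1+2n_\psi^*)$. The search terminates, and the number of its calls to $\psi$ is*

$$O\big(n_\psi^*+d^2+S/\pi_{\bar r}\big). \tag{20}$$

*Proof* We first show that (11) holds whenever $n_\psi\ge n_\psi^*$. This is trivial if $a_\psi=0$, so we may apply Lemma 2.

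For $g_i$, the error term in (17) is
$$L_iS^{\rho_i}D^{1+\rho_i}n_\psi^{-(1+3\rho_i)/2}\le\Delta/4+\beta b_i.$$
Lemma 3(c) gives $\ell_{g_i}(\bar z)\le\Delta/4-\beta b_i$, so the test passes.

For $f_0$, the error term is at most $2^{q\rho_0}\Gamma/2\le\theta_q/2$. For $f_\eta$, by (4) it equals
$$\frac{32\|A\|^2D_{v,Y}}{\sigma_v\Delta}\cdot\frac{2^qD^2}{n_\psi^2}\le\frac{\theta_q}2.$$
Since $a_\psi\ell_\psi(\bar z)=\omega\ell_\psi(y)-\omega_\psi\ell_\psi(y_\psi)$, these tests pass too.

Consequently $n_\psi\le\bar n:=1+2n_\psi^*$ and $r\le\bar r$ at all times. By (12), SLIDE is called $O(dS)$ times, and at most $24d$ times with any one $q$. Outside failed legs, a call moves mass at most $1/d$. Failed legs have distinct values of $r$, so together they move mass less than 2. The total mass moved is therefore $O(S)$, and at most 26 for each $q$.

An epoch costs at most three calls to $\psi$, and it ends in one of three ways.

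- *It ends with its leg.* There are at most $\bar r\le1/\pi_{\bar r}$ failed legs. There are $O(dS)$ legs that are aborted or finish a call of SLIDE. Every other leg has mass at least $\pi_{\bar r}$. This case occurs $O(d^2+S/\pi_{\bar r})$ times.
- *It reaches mass $\tau_\psi$.* For a constraint, this occurs at most $O(S)\,\bar n/S=O(\bar n)$ times. For $f_0$ or $f_\eta$, it occurs at most $\sum_q26\bar n2^{-q}=O(\bar n)$ times.
- *The component is stale.* By Lemma 4, this occurs $O(\bar n+d^2)$ times.

These bounds apply to every initial part of the search, and every pass through Steps 2–5 ends an epoch. Hence the search is finite and (20) holds. □

We now verify that the searches reduce the gap. Put
$$\hat d:=\max\{d_0,\ \log_2\log_2(32\kappa)\},\qquad\Lambda:=\log_2\hat d.$$

**Proposition 6** *Procedure $\mathcal G$ terminates, and all its searches have $d\le\hat d^{\,2}$. The triple $(x^+,\underline F^+,\frac{15}{16}\Delta)$ is admissible, and $\underline F^+\ge\underline F$.*

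*Proof* We first show that at the end of a search, $H(j)\ge d$ for every valid $j$.

A completed round halves the weights of a set that holds at least $W/2$. An aborted round halves those of a set that holds more than $W/4$. The final total weight is thus at most $2^d(7/8)^{24d}\le2^{-7d/2}$.

Let $j$ be valid, and let $m$ be the number of completed rounds with pivot at most $j$. By Lemma 3(b), an aborted round halves $w_j$ only if $P_j(u_j)$ grew by more than $2/d$ in that round. By Lemma 3(a), this happens fewer than $d$ times. Hence $2^{-d-m}\le w_j\le2^{-7d/2}$, so $m\ge5d/2$. Now (12) gives $H(j)\ge5d/2-24d/16=d$.

If Step 4 starts another search, the top level was therefore not valid. Since $\Gamma\ge\Delta/8$, (16) gives $2^{2^d}<32\kappa$, and so $d<\hat d$. This proves termination and the bound on $d$.

Next consider a call of SLIDE with input $(\omega,y,q)$ that returns $y^+$. For each $\psi$, the epochs in the legs that did not fail partition the retained moves, and all of them passed (11). Moreover, the difference of the two $\ell_\psi$ terms in (11) is the sum of $a\,\ell_\psi(z)$ over the moves of the epoch. Summing the tests and using Lemma 3(c), we get
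$$\omega^+F_\eta(y^+)-\omega F_\eta(y)\le\frac{\underline F+2\theta_q}d,\qquad\omega^+g_i(y^+)-\omega g_i(y)\le\frac\Delta{2d}.$$

Put $\omega_j=7+\min\{H(j),d\}/d$. Iterates are passed only from a level $q$ to levels $j\ge q$. By induction over the rounds,

$$\begin{aligned}\omega_jF_\eta(y_j)&\le7F_\eta(x)+(\omega_j-7)(\underline F+2\theta_j),\\ \omega_jg_i(y_j)&\le7g_i(x)+(\omega_j-7)\Delta/2.\end{aligned} \tag{21}$$

The output level has $\omega_j=8$. Thus (21), (4) and $h(x,\underline F)\le\Delta$ give
$$g_i(x^+)\le\tfrac{15}{16}\Delta,\qquad F(x^+)\le\underline F+\theta_j/4+\tfrac{29}{32}\Delta.$$

If $\theta_j=\Delta/8$, the last bound equals $\underline F^++\frac{15}{16}\Delta$, and we are done. Otherwise, consider the level of height $\theta_j/2$. It is either level $j-1$ or the top level of the preceding search. Its counter fell short, so it is not valid. This means that $F^*>\underline F+\theta_j/4=\underline F^+$, and the output is again admissible. □

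To state the main result, define

$$\begin{gathered}\Lambda_i:=\sum_{k\ge0:\ 2^k\log_2d_0\le2\Lambda}(2^k\log_2d_0)^{\gamma_i},\qquad E:=\hat d^{\,4}B+p\Lambda B^4,\\ B:=\log_2\Big(p+\hat d+G/\epsilon+N_A(\epsilon)+\max_{0\le i\le p}N_i(\epsilon)\Big).\end{gathered} \tag{22}$$

Since $\gamma_i\le1/2$, we always have $\Lambda_i=O(\sqrt\Lambda)$. If $\hat d\le d_0^2$, the sum has at most three terms, and $\Lambda_i=O(\Lambda^{\gamma_i})$.

**Theorem 7** *Under the assumptions of Sect. 1.1, let $0<\epsilon<\Delta_0$. The following statements hold for Algorithm 1, with its subproblems solved exactly.*

(a) *It returns an $\epsilon$-solution after $K=\lceil\log_{16/15}(\Delta_0/\epsilon)\rceil$ calls to $\mathcal G$.*

(b) *It calls $f_0$ at most $O(N_0(\epsilon)+E)$ times, and $f$ at most $O(N_A(\epsilon)+E)$ times.*

(c) *For every $i$ and every solution $x^*$, the number of calls to $g_i$ is at most*
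$$O\Big(\Lambda_i\min\big\{N_i(\epsilon),\ K\,N_i\big(\epsilon+\beta|g_i(x^*)|\big)\big\}+E\Big).$$

*Proof* (a) The point $x^*$ is feasible for the linearized problem in Step 2, so $\underline F_0\le F^*$. The first triple is therefore admissible. By Proposition 6 and induction, all later triples are admissible and have $\underline F_k\ge\underline F_0$. Finally, $K$ is the first index with $\Delta_K\le\epsilon$.

(b) and (c) Consider one call of $\mathcal G$. From one search to the next, $S$ doubles and $\Gamma$ grows by a factor of at least 16, starting from $\Delta/8$. By Proposition 6, $S\le2\Lambda$. All exponents of $1/\epsilon$ in (6) lie in $[1/2,2]$. Summed over the searches, the three quantities in (19) are therefore
$$O(N_0(\Delta)),\qquad O(N_A(\Delta)),\qquad O\big(\Lambda_iN_i(\Delta+\beta b_i)\big).$$

Since $\Delta>\epsilon$, we have $\log_2(1+2n_\psi^*)=O(B)$ for every component. Hence $\bar r=O(pB)$ and $1/\pi_{\bar r}=O(pB^3)$. The other terms of (20) thus sum to $O(\hat d^{\,4}+p\Lambda B^3)$ over the searches. As $K=O(B)$, they contribute $O(E)$ in total. This also covers the two initial calls to each function.

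It remains to sum the leading terms over $k<K$. We have $\Delta_k>\epsilon(16/15)^{K-1-k}$, so $\sum_kN_i(\Delta_k)=O(N_i(\epsilon))$ for $0\le i\le p$, and likewise for $N_A$. We also have $\sum_kN_i(\Delta_k+\beta b_i)\le KN_i(\epsilon+\beta b_i)$. The solution $x^*$ was arbitrary, so the proof is complete. □

**Corollary 8** *Fix the problem data and $\bar x$, and let $\epsilon\to0$.*

(a) *With $d_0=2$, the numbers of calls to $f_0$, $f$ and $g_i$ are, respectively,*
$$O(\epsilon^{-2/(1+3\rho_0)}),\qquad O(\epsilon^{-1}),\qquad O\big(\epsilon^{-2/(1+3\rho_i)}(\log\log\log\tfrac1\epsilon)^{1/2}\big).$$

(b) *If $d_0=2$ and a multiplier exists, the logarithmic factor in* (a) *can be dropped. If, in addition, $g_i(x^*)<0$ for some solution $x^*$, then $g_i$ is called $O(\log^4(1/\epsilon))$ times.*

(c) *With $d_0=\lceil\log_2\log_2(32\Delta_0/\epsilon)\rceil$, the bounds in* (a) *hold with the exponent $1/2$ replaced by $\gamma_i$. In particular, nonsmooth constraints then carry no logarithmic factor, even if there is no multiplier.*

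*Proof* In all cases $\kappa=O(1/\epsilon)$, $\Lambda=O(\log\log\log(1/\epsilon))$ and $B=O(\log(1/\epsilon))$. So $E$ is polylogarithmic, and (a) follows.

In (b), $\kappa$, $\hat d$ and $\Lambda_i$ are bounded, and $E=O(\log^4(1/\epsilon))$. Also $1/\beta=O(\log(1/\epsilon))$. If $b_i>0$, then $KN_i(\epsilon+\beta b_i)=O(\log^3(1/\epsilon))$.

In (c), we have $\hat d\le d_0^2$ for all small $\epsilon$. □

The factor $p$ in $E$ comes only from failed tests. If the smoothness constants are known, one can start each search with $n_\psi=\max\{1,n_\psi^*\}$, computed with $b_i=0$. No test then fails. The same proof gives Theorem 7 with $E$ replaced by $K\hat d^{\,4}$ and the minimum in (c) replaced by $N_i(\epsilon)$.

## 4 Lower bounds

For Euclidean balls in high dimension, Ouyang and Xu [16] showed that deterministic methods need $\Omega(N_A(\epsilon))$ products with $A$ and $A^\top$ in the worst case. Part (a) below is the classical bound for the other oracles. Its proof follows the local smoothing construction of [7], and we include it to cover constraints. Part (b) concerns the additive term.

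**Proposition 9**

(a) *Let $L>0$, $\rho\in[0,1]$ and $b\ge0$. Let $n$ be a positive integer with $128(\epsilon+b)n^{(1+3\rho)/2}<LD^{1+\rho}$, and let $X$ be the ball of diameter $D$ about the origin of $\mathbb R^{2n}$. Consider the problems with $F=0$ and one constraint that satisfies* (2) *and has minimum at most $-b$ on $X$. No deterministic method finds an $\epsilon$-solution of all of them with fewer than $n$ calls. The same holds for minimizing an objective that satisfies* (2) *over $X$.*

(b) *Let $p\ge2$ and $F=0$, and let $X$ be the unit ball of $\mathbb R^{p^2}$, with $D=2$. Suppose that a deterministic method, given only the oracles, finds an $\epsilon$-solution of every feasible instance with $\rho_i=0$ and $N_i(\epsilon)\le32p^3$ for all $i$. Then on some such instance it calls an identically zero constraint at least $p-1$ times.*

*Proof* (a) Count the output $\hat x$ as the $n$th query, repeating it if necessary. Choose orthonormal vectors $e_k$ one after another, with $e_k$ orthogonal to the first $k$ queries. Put $\delta=D/(16n^{3/2})$ and
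$$\phi(x)=\max_{k\le n}\{\langle e_k,x\rangle-3k\delta\},\qquad\psi(x)=\frac{L\delta^\rho}2\min_{x'}\Big\{\phi(x')+\frac{\|x'-x\|^2}{2\delta}\Big\}.$$

The Moreau envelope of $\phi$ has a gradient of norm at most 1 that is $1/\delta$-Lipschitz. Since $\min\{2,t/\delta\}\le2(t/\delta)^\rho$ for $t\geq 0$, the function $\psi$ satisfies (2).

Within distance $2\delta$ of the $k$th query, piece $k$ of $\phi$ exceeds all later pieces. The minimizer $x'$ lies within distance $\delta$ of the query. The answer therefore depends only on $e_1,\dots,e_k$, and the construction is consistent.

Put $c=L\delta^\rho D/(8\sqrt n)$, so that $c>\epsilon+b$. The envelope lies between $\phi-\delta/2$ and $\phi$, and $\phi(\hat x)\ge-3n\delta$. Hence $\psi(\hat x)\ge-c$, whereas $\psi\le-2c$ at $-\frac D{2\sqrt n}\sum_ke_k$. Take $g_1=\psi+2c-b$ for the first assertion and $f_0=\psi$ for the second.

(b) Put $M=2p^{3/2}\epsilon$ and $g_1(x)=M(p^{-1/2}-\langle e_1,x\rangle)$ for a unit vector $e_1$. The other constraints are initially *undecided*. Phase $k$ begins when $e_k$ is fixed. We answer calls to undecided constraints with value and subgradient zero, subject to two rules.

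1. If an undecided constraint receives its $(p-1)$th call, we set all undecided constraints to zero.
2. Otherwise, suppose that the call is to the only undecided constraint not yet called in phase $k$. We choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to all points at which undecided constraints have been called. We define this constraint to be $M\max\{0,\langle e_k-e_{k+1},x\rangle\}$ and answer truthfully.

There are at most $(p-1)^2$ such points, so the dimension suffices. The earlier calls to the new constraint preceded phase $k$. Their points are orthogonal to $e_k$ and $e_{k+1}$, so the zero answers were correct.

Every resulting instance has the feasible point $p^{-1/2}\sum_ke_k$. It satisfies (2) with $\rho_i=0$ and $L_i\le\sqrt2M$, so $N_i(\epsilon)\le32p^3$. If rule 1 ever applies, we are done.

Otherwise, the method halts in some phase $k$ with an output $\hat x$. Each undecided constraint has been called in every earlier phase. In phase $p-1$, a call to the single undecided constraint would therefore trigger rule 1. Hence $k\le p-1$, and some undecided constraint has not been called in phase $k$.

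Define that constraint as in rule 2, with $e_{k+1}$ also orthogonal to $\hat x$, and set the rest to zero. At $\hat x$, the at most $p$ nonzero constraints sum to at least $Mp^{-1/2}=2p\epsilon$. One of them exceeds $\epsilon$, which is a contradiction. □

The leading terms of Theorem 7(b) are thus optimal for deterministic methods in high dimension. The term $\Lambda_iN_i(\epsilon)$ in Theorem 7(c) is optimal up to the factor $\Lambda_i$. On the instances of Proposition 9(b), with $d_0=2$, we have $\kappa=1$ and $E=O(p\log^4p)$, while the zero constraint has $N_i=0$. So the dependence of $E$ on $p$ is sharp up to logarithms.

## 5 Concluding remarks

SCLB solves (1) while calling each function almost as rarely as if it were the only unknown one. It needs neither the smoothness constants nor a constraint qualification. When a multiplier exists, inactive constraints cost only polylogarithmically many calls.

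We make no claim that the factor $\Lambda_i$, the logarithmic powers in $E$, or the dependence of $\beta$ on $\kappa$ and $p$ is best possible. The analysis also leaves out the cost of the subproblems and the effect of solving them inexactly.
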